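# ESTIMATION OF GENERALIZATION ERROR: THE PRICE OF AN INITIAL ESTIMATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Data perturbation assesses a classifier with the help of an initial estimate of the underlying distribution. Wang and Shen (2006) stated that it yields asymptotically optimal tuning when this estimate is consistent. This article determines how tuning depends on the initial estimate, consistent or not, for arbitrary classifiers trained on the whole sample. The dependence is quadratic. With two classes and fixed inputs, the minimax error in estimating the generalization error converges to exactly twice the mean squared error of the initial probabilities. Tuning costs at most four times that quantity, and this constant is also sharp. With more classes or random inputs, the price is of the order of the squared Hellinger distance. Neither stability of the classifiers nor noise in the labels is assumed. Under an overlap condition, a sequential perturbation scheme attains the sharp constants with a polynomially small remainder.

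*Key words and phrases:* Combining, data perturbation, Hellinger distance, minimax, oracle inequality, tuning.

## 1. Introduction

Classifiers are commonly tuned and combined by minimizing an estimate of the generalization error. Many such estimates begin with an initial guess at the distribution of the data. This article asks how much an error in that guess must cost when the classifiers are arbitrary.

Covariance penalties and data perturbation were developed by Efron (2004) and Shen and Huang (2006), among others. Wang and Shen (2006) extended them to classification with fixed and random inputs. Their Theorem 2 states that the error of the tuned classifier, divided by that of the best candidate, tends to one. It requires consistent initial probabilities and gives no rate.

Other guarantees restrict the classifiers or change the target. Cross-validation competes with candidates trained on part of the sample (van der Vaart, Dudoit and van der Laan (2006)). It reaches the full sample under stability (Bousquet and Elisseeff (2002), Aghbalou, Portier and Sabourin (2023)), and can fail otherwise (Nachum, Urbanke and Weinberger (2025)). Bellec and Zhang (2021) treat smooth estimators under Gaussian noise. Data fission (Leiner, Duan, Wasserman and Ramdas (2021)) concerns procedures trained on noisier data. Wild refitting (Wainwright (2025), Hu and Simchi-Levi (2025)) bounds the excess risk of methods based on risk minimization, up to an error from the initial fit. General accounts of what one sample reveals about a learner's error appear in Luo and Barber (2024) and Feldman, Kale, Raman, Talwar and Tewari (2026). For arbitrary classifiers trained on the full sample, the best earlier guarantee known to us is the elementary plug-in bound, which is linear in the initial error.

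We show that the linear term can be replaced by a quadratic one, that no method does better, and that the best constant can be found in the binary fixed design. Quadratic dependence on a nuisance estimate is familiar for smooth functionals, c.f., Chernozhukov et al. (2018). Here the target is the error of a classifier that may depend on the same observations in any way. We also show that the criterion of Wang and Shen has to be changed, since their theorem fails for some classifiers.

Section 2 sets up the problem and describes the perturbation scheme. Section 3 gives upper and lower bounds, and Section 4 applies them to tuning and combining. Section 5 records what remains open. Proofs are in the Appendix.

## 2. Estimating Generalization Error

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\{0,\ldots,k-1\}$, $i=1,\ldots,n$, be independent with unknown laws $P=(P_1,\ldots,P_n)$. Inputs are *random* if the $P_i$ are equal, and *fixed* if each $X_i$ is a known point $x_i$. In both cases
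$$GE(\phi)=n^{-1}\sum_{i=1}^nP_i\{(x,y):y\ne\phi(x)\}.$$
The candidates $\hat\phi_C$ are produced from $Z^n=(Z_i)_{i=1}^n$ by arbitrary measurable rules, with $C$ in a countable set. Write $\ell_C(x,y)=1\{y\neq\hat\phi_C(x)\}$.

Let $Q_i$ be an initial estimate of $P_i$, of the same design type, and nonrandom until Section 2.3. With $TV$ the total variation distance and $H^2(P_i,Q_i)=\int(\sqrt{dP_i}-\sqrt{dQ_i})^2$, put
$$\epsilon_i=TV(P_i,Q_i),\qquad \epsilon^2=n^{-1}\sum_i\epsilon_i^2,\qquad h^2=n^{-1}\sum_iH^2(P_i,Q_i).$$
Since $TV\le H$, we have $\epsilon\le h$. In the binary fixed design, $\epsilon^2=n^{-1}\sum_i(p_i-\hat p_i)^2$, where $p_i$ and $\hat p_i$ are the true and initial probabilities that $Y_i=1$.

An estimator $\widehat{GE}$ is judged by
$$\mathrm{Err}(\widehat{GE})=E\sup_C|\widehat{GE}(\hat\phi_C)-GE(\hat\phi_C)|.$$
If $\hat C$ minimizes $\widehat{GE}(\hat\phi_C)$ to within $1/n$, then
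$$E\,GE(\hat\phi_{\hat C})\le E\inf_CGE(\hat\phi_C)+2\,\mathrm{Err}(\widehat{GE})+n^{-1}.\tag{1}$$
The benchmark in (1) is the best candidate for the realized sample, which is at least as demanding as $\inf_CE\,GE(\hat\phi_C)$.

### 2.1. Motivation: Fixed inputs

For fixed inputs, the criterion of Wang and Shen is the training error plus a weighted sum of covariances, each between a perturbed label $Y_i^*$ and the refitted prediction at $x_i$. Labels are perturbed independently, so the penalty is zero if no prediction uses its own label.

This gives a counterexample to their Theorem 2. Let $p_i=1/2$ on one half of the inputs and $p_i=1/3$ on the other, with $\hat p_i=p_i$. Let $\hat\phi_1\equiv0$. On the first half, let $\hat\phi_2(x_i)$ be the sum modulo two of the other labels in that half. On the second half, let $\hat\phi_2=1$. Both penalties vanish, and the generalization errors are the constants $5/12$ and $7/12$, so their conditions (C.1)–(C.4) hold. With probability $1/2$ the labels in the first half have an even sum. Then $\hat\phi_2$ reproduces all of them, and its training error is near $1/3<5/12$. Consequently
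$$E\,GE(\hat\phi_{\hat C})/\min_CE\,GE(\hat\phi_C)\to6/5$$
for every perturbation size.

A simple repair is the plug-in estimator $GE_Q(\hat\phi_C)=n^{-1}\sum_i\int\ell_C\,dQ_i$, whose error is at most $\epsilon$ for every classifier. This linear bound is attained by a constant classifier when $p_i-\hat p_i$ is constant. Our aim is to correct $Q$ in the directions that matter to the candidates.

### 2.2. Estimation

For $n$-tuples of functions, let $\langle w,w'\rangle=n^{-1}\sum_i\int w_iw_i'\,dQ_i$. Let $\psi_C$ have components $\psi_{C,i}=\ell_C-\int\ell_C\,dQ_i$, so that $\|\psi_C\|\le1/2$. If $f_i=dP_i/dQ_i$ exists, then
$$GE(\hat\phi_C)=GE_Q(\hat\phi_C)+\langle f-1,\psi_C\rangle.\tag{2}$$
Given an integer $T\ge1$ and a perturbation size $\tau$, we estimate the last term in three steps.

*Step 1.* Draw $D$ uniformly from $\{0,\ldots,T-1\}$ and set $Z^{(0)}=Z^n$. For $t=1,\ldots,D$, include each index in a set $S_t$ independently with probability $\tau$. Form $Z^{(t)}$ from $Z^{(t-1)}$ by replacing observation $i\in S_t$ with a fresh draw from $Q_i$.

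*Step 2.* Train the candidates on $Z^{(t)}$, obtaining $\psi_C^t$, and evaluate them on the observations just removed:
$$V_C^t=(n\tau)^{-1}\sum_{i\in S_t}\psi^t_{C,i}(Z_i^{(t-1)}).$$

*Step 3.* Set $w^D=0$. For $t=D,\ldots,1$, let $C_t$ be the first index at which $|V_C^t-\langle w^t,\psi_C^t\rangle|$ is at least half its supremum, and put
$$\rho_t=V^t_{C_t}-\langle w^t,\psi^t_{C_t}\rangle,\qquad w^{t-1}=w^t+\rho_t\psi^t_{C_t}.$$

The estimator is
$$\widehat{GE}(\hat\phi_C)=GE_Q(\hat\phi_C)+\langle w^0,\psi_C\rangle.\tag{3}$$
It applies without change to any number of classes. Step 3 is an iterative correction of the kind used by Hardt and Rothblum (2010) and Hébert-Johnson, Kim, Reingold and Rothblum (2018). Such a correction can be inaccurate at only a few steps. We choose $\tau$ so that all the $Z^{(t)}$ have comparable laws, and the random depth $D$ then makes the last step, at the actual data, a typical one. That a few synthetic observations are hard to detect is the idea behind sample amplification (Axelrod, Garg, Han, Sharan and Valiant (2022)).

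### 2.3. Initial estimates computed from the data

No separate sample is needed for $Q$. Divide the indices into halves, and compute the $Q_i$ for each half from the other half. Then $GE$ is a weighted average of two errors, one for each half. Given one half, the candidates are arbitrary functions of the other, so the results below apply conditionally to each error. The bounds hold with $\lfloor n/2\rfloor$ in place of $n$, and with $\epsilon^2$ and $h^2$ replaced by their expectations, provided the estimated $Q_i$ meet the stated conditions. The candidates are still trained on all $n$ observations.

## 3. Theory

Throughout, $c$ denotes an absolute constant that may change between occurrences. We use the following conditions.

(A.1): (Size of the search) For each sample, the sets $\{\ell_C=1\}$, as $C$ varies, have VC dimension at most $v$, where $v\ge1$.

(A.2): (Bounded densities) There are known probability measures $\mu_i$ and a known $L$ with $P_i\le L\mu_i$ and $Q_i\ll\mu_i$.

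(A.3): (Overlap) For known $K$ and $r>0$, $P_i\ll Q_i$, $Q_i\le KP_i$, and $n^{-1}\sum_i\int(dP_i/dQ_i-1)^2dQ_i\le r^2$.

Condition (A.1) concerns only the classifiers fitted to one sample. It holds with $v=\log_2M$ for any $M\ge2$ rules. Condition (A.2) is automatic for fixed inputs, with $L=k$. It allows deterministic labels and inputs with unknown support. Condition (A.3) is used only for the estimator (3).

**Theorem 1.** *Assume* (A.1) *and $n\ge3$. Let $m_0=\lceil v\log n\rceil$, let $J$ be the largest integer with $m_0^{4^J}\le n$, and suppose $J\ge1$. There is an estimator $\widetilde{GE}$ such that, simultaneously for all $P$ satisfying* (A.2),
$$\mathrm{Err}(\widetilde{GE})\le8h^2+c\{\log(eL)\}^{1/2}J^{-1/4}.\tag{4}$$
*For two classes and fixed inputs, there is an estimator such that, simultaneously for all $(p_i)\in[0,1]^n$,*
$$\mathrm{Err}(\widetilde{GE})\le\frac2n\sum_{i=1}^n(p_i-\hat p_i)^2+cJ^{-1/2}.\tag{5}$$

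Here $J\to\infty$ whenever $v=n^{o(1)}$, and in particular for polynomially many candidates. The estimators need no knowledge of $h$ or $\epsilon$. They come from a minimax argument, however, and their remainders decrease slowly. Under overlap, the explicit estimator (3) does much better.

**Theorem 2.** *Assume* (A.1) *and* (A.3). *Take $T=\lceil(r\sqrt n/v)^{1/2}\rceil$ and, if $T>1$, $\tau=1/(Tr\sqrt{nK})$. For any $k$ and either design, the estimator* (3) *satisfies*
$$\mathrm{Err}(\widehat{GE})\le2\epsilon^2+cK^{3/2}\,r\min\Big\{1,\frac{v}{r\sqrt n}\Big\}^{1/4}.\tag{6}$$

Both theorems give rates for the ratios studied by Wang and Shen. Let $b_n$ be the right side of (4), (5) or (6), and suppose $g_n=\inf_CE\,GE(\hat\phi_C)>0$. By (1),
$$E\,GE(\hat\phi_{\hat C})/g_n\le1+(2b_n+n^{-1})/g_n.$$
If also $\sup_C|GE(\hat\phi_C)/E\,GE(\hat\phi_C)-1|\to0$ in probability, which is their (C.2), Markov's inequality gives
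$$GE(\hat\phi_{\hat C})/\inf_CGE(\hat\phi_C)=1+O_p\{(b_n+n^{-1})/g_n\}.$$

For lower bounds we use the easier benchmark, and write $\mathrm{Reg}=E\,GE(\hat\phi_{\hat C})-\min_CE\,GE(\hat\phi_C)$.

**Theorem 3.** *The following bounds hold for every estimator and every selector $\hat C$, randomized or not. In* (i) *and* (ii), *$k=2$, the inputs are fixed and distinct, $\hat p_i=1/2$, and suprema are over $P$ with $\epsilon\le\epsilon_0$.*

(i) *If $2\le M\le n$ and $M\epsilon_0^2\le1/4$, there are $M$ rules for which*
$$\sup_P\mathrm{Err}\ge2\Big(1-\frac Mn\Big)\epsilon_0^2,\qquad\sup_P\mathrm{Reg}\ge4\Big(1-\frac1M\Big)\Big(1-\frac Mn\Big)\epsilon_0^2.$$

(ii) *If $n^{-1/2}\le\epsilon_0\le1/40$, there are $M$ rules, with $\log_2M\le175\epsilon_0\sqrt n$, for which $\sup_P\mathrm{Reg}\ge\epsilon_0/2$.*

(iii) *For random inputs, any $n$ and $0<h_0\le1$, there are $Q$ and two binary rules for which $\sup_P\mathrm{Reg}\ge h_0^2/64$. The supremum is over $P\le2Q$ with $h\le h_0$ and with the same class probabilities as $Q$.*

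By (5) and (i) with $M=2$, the minimax estimation error in the binary fixed design, for the worst rules and initial estimates, converges to exactly $2\epsilon_0^2$ when $\epsilon_0^2\le1/8$ and $v=n^{o(1)}$. Taking $M$ large and $\epsilon_0$ small shows that the tuning constant $4$, which follows from (1), cannot be lowered. Part (iii) shows that the order $h^2$ in (4) is necessary for random inputs, even when the class probabilities are known.

The distributions used in (ii), and those in (i) when $M\epsilon_0^2\le1/16$, satisfy (A.3) with $K=2$ and $r=2\epsilon_0$. Hence the constant $2$ in (6) is sharp. Moreover, for bounded $K$ and $r\asymp\epsilon\to0$, the regret is $o(\epsilon)$ when $v=o(\epsilon\sqrt n)$, whereas no method achieves this once $v$ is a large multiple of $\epsilon\sqrt n$.

## 4. Examples

### 4.1. Selection of tuning parameters

Consider a binary fixed design with $p_i$ and $\hat p_i$ bounded away from $0$ and $1$. Let $C$ range over a grid of polynomial size, for any learning method. If $\epsilon\le n^{-a}$ with $0<a<1/2$, then (A.3) holds with bounded $K$ and $r\asymp n^{-a}$. The plug-in guarantee for the regret is of order $n^{-a}$, while (1) and (6) give
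$$4n^{-2a}+O\{n^{-3a/4-1/8}(\log n)^{1/4}\}.$$
This is polynomially smaller for every such $a$. For $a<1/10$ and a growing grid it is asymptotically minimax, including the constant. Each candidate is refitted $O(n^{1/4})$ times.

### 4.2. Combining classifiers

Let $\hat f_1,\ldots,\hat f_q$ be decision functions trained on the whole sample, and let $\hat\phi_C=1\{\sum_jC_j\hat f_j>0\}$, with $C$ ranging over all rational vectors. For each sample these are thresholds of a vector space of dimension at most $q$, so (A.1) holds with $v=q$. Theorems 1 and 2 therefore cover the unrestricted choice of weights. The case $q=2$ includes the combination of two support vector machines considered by Wang and Shen.

## 5. Summary and Discussion

For arbitrary classifiers, an inaccurate initial estimate costs the square of its error, and this cost cannot be avoided. Three points remain unsettled. Without overlap, we have neither an efficient estimator nor a polynomial remainder. With overlap and $r\asymp\epsilon$, our bounds match when $v=o(\epsilon^5\sqrt n)$ and when $v$ exceeds a large multiple of $\epsilon\sqrt n$, but not in between. Finally, we have not found the best constant in (4).

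## Appendix

We use the following maximal inequality, which follows from Theorems 2.2.4 and 2.6.4 of van der Vaart and Wellner (1996). For a countable class of indicators of VC dimension at most $v$, fixed points $z_1,\ldots,z_m$, and independent random signs $\sigma_j$,
$$E\sup_\ell\Big(\sum_{j=1}^m\sigma_j\ell(z_j)\Big)^2\le cvm.\tag{7}$$

The proof of Theorem 1 is Bayesian. Let $P$ have a finitely supported prior on the laws satisfying (A.2). Until the end of that proof, densities are with respect to the $\mu_i$, $f_i=dP_i/d\mu_i$, and expectations include the prior. Given $P$, let $Z_1',\ldots,Z_n'$ be an independent replicate of the sample. For a set $S$ and $i\notin S$, define
$$a_i^S=E(f_i\mid Z_j,\ j\notin S\cup\{i\}),\qquad b_i^S=E(f_i\mid Z_j,\ j\ne i;\ Z_j',\ j\in S).$$
These are the predictive densities of $Z_i$, and of $Z_i'$, when the observations in $S$ are deleted or replicated. Put
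$$u_i^S=\log(b_i^S/a_i^S),\qquad\Delta_i^S=u_i^S(Z_i)-u_i^S(Z_i').$$
Let $(I,S)$ be uniform subject to $|S|=m$ and $I\notin S$, independently of everything else.

Lemma 1 says that, at a suitable scale $m$, the ratio $b_I^S/a_I^S$ is nearly constant under the true law. Thus the extra observations can do little except rule out part of the sample space, and Lemma 2 shows that this has a quadratic effect. Choosing a scale with a small gain in information is a device from Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 1.** *For every such prior there is an integer $m\in[m_0,n^{1/4}]$ with $E|\Delta_I^S|\le c\log(eL)J^{-1/2}$.*

**Proof of Lemma 1.** Let $G(m)=Eu_I^S(Z_I)$. Then $G(0)=0$. Also $G(m)\le\log L$, because $b_I^S\le L$ and $\int a_I^S\log a_I^S\,d\mu_I\ge0$. For nested uniform sets $S\subset S'$ of sizes $m\le m'$, not containing $I$,
$$G(m')-G(m)=E\,KL(b_I^{S'},b_I^S)+E\,KL(a_I^S,a_I^{S'})\ge0,\tag{8}$$
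where $KL$ is the Kullback–Leibler divergence. The $J$ intervals $[m_0^{4^j},m_0^{4^{j+1}}-1]$, $0\le j<J$, are disjoint. So for some $m=m_0^{4^j}$,
$$\gamma:=G(m^4-1)-G(m)\le(\log L)/J.$$
Generate $(I,S)$ by drawing uniform sets $S\subset R$ of sizes $m$ and $m^4$, and then $I$ uniformly from $U=R\setminus S$. For $i\in U$, write $\Delta_i=\Delta_i^S$ and $\bar\Delta_i=\Delta_i^{R\setminus\{i\}}$.

For densities $g$ and $g'$, the bound $g\log_+(g'/g)\le(g'-g)_+$ and Pinsker's inequality give
$$\int g|\log(g/g')|\le KL(g,g')+\{2KL(g,g')\}^{1/2}.$$
Apply this to both terms of (8) with $S'=R\setminus\{I\}$, once for $Z_I$ and once for $Z_I'$. By Jensen's inequality,
$$E|\Delta_I-\bar\Delta_I|\le2(\gamma+2\sqrt\gamma).\tag{9}$$

Let $\Lambda$ be the log conditional density of $(Z_j,Z_j')_{j\in S}$ given $(Z_j)_{j\notin S}$, evaluated at the observations. Then $\Lambda\le2m\log L$ and $\Pr(\Lambda\le-t)\le e^{-t}$, so $E\Lambda^2\le(2m\log L)^2+2$. By Bayes' formula, $\Lambda-u_i^S(Z_i)$ does not involve $Z_i$ or $Z_i'$, for each $i\in U$.

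For $\sigma\in\{-1,1\}^U$, exchange $Z_j$ and $Z_j'$ whenever $\sigma_j=-1$, and denote the resulting values by $\Lambda(\sigma)$, $\Delta_i(\sigma)$ and $\bar\Delta_i(\sigma)$. These exchanges preserve the joint law. Let $E_\sigma$ be the uniform average over $\sigma$. By the preceding paragraph, $\Delta_i(\sigma)$ is $\Lambda(\sigma)$ minus its value with $\sigma_i$ reversed. Hence
$$E_\sigma\{\sigma_i\Delta_i(\sigma)\}=2E_\sigma\{\sigma_i\Lambda(\sigma)\}.$$
For $j\in U\setminus\{i\}$, the density $a_i^{R\setminus\{i\}}$ uses neither $Z_j$ nor $Z_j'$, while $b_i^{R\setminus\{i\}}$ uses them symmetrically. Therefore $\sigma_i\bar\Delta_i(\sigma)=\bar\Delta_i$, and
$$|\bar\Delta_i|\le2|E_\sigma\{\sigma_i\Lambda(\sigma)\}|+E_\sigma|\Delta_i(\sigma)-\bar\Delta_i(\sigma)|.$$
Bessel's inequality gives $\sum_{i\in U}[E_\sigma\{\sigma_i\Lambda(\sigma)\}]^2\le E_\sigma\Lambda(\sigma)^2$. Averaging over $i$ and using (9) twice,
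$$E|\Delta_I|\le2\Big\{\frac{(2m\log L)^2+2}{m^4-m}\Big\}^{1/2}+4(\gamma+2\sqrt\gamma).$$
Since $m\ge2$ and $m\ge\log n\ge J$, the result follows.

**Lemma 2.** *Let $g_i=E(f_i\mid Z^n,S,(Z_j')_{j\in S})$ and $\eta=E|\Delta_I^S|$. Then*
$$E\,TV(g_I,a_I^S)\le8Eh^2+2\sqrt\eta.$$
*In the binary fixed design, $E\,TV(g_I,a_I^S)\le2E\epsilon^2+\eta$.*

**Proof of Lemma 2.** Drop the indices $I$ and $S$. Let $\mathcal G$ be generated by $I$, $S$, $(Z_j)_{j\ne I}$ and $(Z_j')_{j\in S}$. Given $\mathcal G$, the pair $(Z,Z')$ has density $E\{f(z)f(z')\mid\mathcal G\}$ with marginals $b$, and $g$ is the conditional density of $Z'$ given $Z$.

In the binary case, identify each density with its probability of label $1$. Let $\nu=E\{p(1-p)\mid\mathcal G\}\le b(1-b)$. Then $g=1-\nu/b$ if $Y=1$, and $g=\nu/(1-b)$ if $Y=0$. Thus
$$E(|g-a|\mid\mathcal G)=|b(1-a)-\nu|+|a(1-b)-\nu|.\tag{10}$$
If $\nu=0$, the absolute values can be removed. If $\nu>0$, then $a,b\in(0,1)$ and $E(|\Delta|\mid\mathcal G)=2\nu|\mathrm{logit}\,b-\mathrm{logit}\,a|$. Suppose $b\ge a$, the other case being symmetric. Then $b(1-a)\ge\nu$, and
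$$\nu-a(1-b)\le\nu(1-a/b)\le\nu(\mathrm{logit}\,b-\mathrm{logit}\,a).$$
So removing the absolute values in (10) loses at most $E(|\Delta|\mid\mathcal G)$. Since $a$ is a conditional mean of both $b$ and $p$,
$$E|g-a|\le2E\{a(1-a)-p(1-p)\}+\eta=2E(p-a)^2+\eta\le2E(p-\hat p)^2+\eta.$$
This is the binary bound, because $I$ is uniform.

In general,
$$E\,TV(g,b)=\frac12E\iint\big|E\{(f-b)(z)(f-b)(z')\mid\mathcal G\}\big|\,d\mu\,d\mu\le2E\,TV(f,b)^2\le2EH^2(f,b).\tag{11}$$
Next, for $0<s<\kappa$, let $B=\{b>e^sa\}$, $F=\int_Bf\,d\mu$ and $A=\int_Ba\,d\mu$. Outside $B$ we have $(b-a)_+\le\kappa b$, so
$$TV(b,a)\le\kappa+E(F-A\mid\mathcal G).$$
With $H=H(f,a)$, we have $|\sqrt F-\sqrt A|\le H$, and hence $|F-A|\le H(H+2\sqrt F)\le2H^2+F$. The same argument applies to the complement of $B$, so
$$|F-A|\le2H^2+\min(F,1-F)\le2H^2+2F(1-F).$$
Now $E\{2F(1-F)\}$ is the probability that $s$ separates $u(Z)$ from $u(Z')$. Its average over $s\in(0,\kappa)$ is at most $\eta/\kappa$. Optimizing over $\kappa$ gives
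$$E\,TV(b,a)\le2EH^2(f,a)+2\sqrt\eta.\tag{12}$$

Finally, for a nonnegative variable $\xi$, $t=(E\xi^2)^{1/2}$ and any constant $t'$,
$$E(\xi-t)^2=2t(t-E\xi)\le2\,\mathrm{Var}(\xi)\le2E(\xi-t')^2.$$
Apply this conditionally, with $\xi=\sqrt{f(z)}$ and $t'=\sqrt{(dQ_I/d\mu_I)(z)}$, and integrate over $z$. It shows that $EH^2(f,a)$ and $EH^2(f,b)$ are each at most $2Eh^2$. Adding (11) and (12) completes the proof.

**Proof of Theorem 1.** For densities $\tilde f=(\tilde f_i)$, write $GE_{\tilde f}(\hat\phi_C)=n^{-1}\sum_i\int\ell_C\tilde f_i\,d\mu_i$. Fix a finitely supported prior, take $m$ from Lemma 1, and let $W_C=m^{-1}\sum_{j\in S}\ell_C(Z_j')$.

The set $S$ can be generated by choosing $m$ random disjoint blocks of size $\lfloor n/m\rfloor$, and one uniform index from each. Given $P$, $Z^n$ and the blocks, the selected replicates are independent. The average of their laws is within $m/n$ of $n^{-1}\sum_iP_i$ in total variation. Symmetrization and (7) give
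$$E\sup_C|W_C-GE(\hat\phi_C)|\le c\sqrt{v/m}+m/n.$$
Conditioning on $Z^n$, $S$ and $(Z_j')_{j\in S}$, Jensen's inequality gives the same bound with $GE_g$ in place of $GE$. Let $\tilde f_i=a_i^S$ for $i\notin S$, and $\tilde f_i=1$ otherwise. Then
$$E\sup_C|GE_{\tilde f}(\hat\phi_C)-GE(\hat\phi_C)|\le c\sqrt{v/m}+3m/n+E\,TV(g_I,a_I^S).$$
The first two terms total at most $cJ^{-1/2}$. The densities $\tilde f$ do not use the replicates, and by convexity we may average them over $S$. Lemmas 1 and 2 now show that, for every finitely supported prior, some $\tilde f$ depending only on $Z^n$ satisfies (4), or (5), on average over the prior.

It remains to remove the prior. Let $\mathcal A$ consist of all tuples of measurable functions $\tilde f_i(z^n,z)\in[0,L]$ that integrate to one in $z$. It is a closed, bounded, convex subset of $\bigoplus_iL^2(\mu_1\times\cdots\times\mu_n\times\mu_i)$, and hence weakly compact. Let $r_P(\tilde f)$ be $\mathrm{Err}(GE_{\tilde f})$ under $P$, minus the asserted bound. This function is convex and norm continuous, hence weakly lower semicontinuous.

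For finitely many laws $P^1,\ldots,P^N$, the function $\sum_j\pi_jr_{P^j}(\tilde f)$ is linear in $\pi$ on the simplex, and convex and lower semicontinuous in $\tilde f$ on a compact convex set. The minimax theorem (Sion (1958)) gives
$$\min_{\tilde f\in\mathcal A}\max_jr_{P^j}(\tilde f)=\max_\pi\min_{\tilde f\in\mathcal A}\sum_j\pi_jr_{P^j}(\tilde f)\le0.$$
The weakly compact sets $\{r_P\le0\}$ therefore have the finite intersection property. Any $\tilde f$ in their intersection yields the required $\widetilde{GE}=GE_{\tilde f}$.

For the version in Section 2.3, let the members of $\mathcal A$ also depend on the other half of the sample, and use the posterior given that half as the prior.

**Proof of Theorem 2.** If $v\ge r\sqrt n$, then $T=1$ and (3) is the plug-in estimator, whose error is at most $\epsilon\le r/2$. Assume $v<r\sqrt n$, so that $\tau<1$.

Now let $f_i=dP_i/dQ_i\ge1/K$. Continue the chain in Step 1 up to time $2T$, independently of $D$. The coordinates of $Z^{(t)}$ are independent, with densities
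$$f_i^t=1+(1-\tau)^t(f_i-1)\ge1/K.$$
For a sample $z^n$, let $\theta(z^n)$ have components $(f_i-1)/f_i(z_i)$, and put $\theta^t=\theta(Z^{(t)})$. We show that Step 3 learns $\theta^0$ in the relevant directions, and that $\theta^0$ differs from $f-1$ only to second order. We repeatedly use $|\int(f_i-1)\psi_{C,i}^t\,dQ_i|\le\epsilon_i$. Since $E|1/f_i(Z_i)-1|=2\epsilon_i$ and $Ef_i(Z_i)^{-2}\le K$,
$$E\sup_C|\langle\theta^0-(f-1),\psi_C\rangle|\le2\epsilon^2,\qquad E\|\theta^0\|^2\le Kr^2.\tag{13}$$

*Accuracy of Step 2.* Fix $1\le t\le2T$. Given $Z^{(t)}$, the pairs $(1\{i\in S_t\},Z_i^{(t-1)})$ are independent. Index $i$ lies in $S_t$ with probability $\tau/f_i^t(Z_i^{(t)})$, and in that case $Z_i^{(t-1)}$ has density $f_i^{t-1}$. Thus
$$\bar V_C^t:=E(V_C^t\mid Z^{(t)})=\frac1n\sum_i\frac{(1-\tau)^{t-1}}{f_i^t(Z_i^{(t)})}\int(f_i-1)\psi_{C,i}^t\,dQ_i.$$
Define
$$\alpha_t=\sup_C|V_C^t-\bar V_C^t|,\quad\beta_t=\sup_C|\bar V_C^t-\langle\theta^t,\psi_C^t\rangle|,\quad\gamma_t=\sup_C|\langle\theta^t-\theta^0,\psi_C^t\rangle|.$$
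To bound $\alpha_t$, symmetrize conditionally on $Z^{(t)}$, and write the centering in $\psi_{C,i}^t$ as an expectation over an independent draw from $Q_i$. Jensen's inequality and (7) give
$$E\alpha_t^2\le cvE|S_t|/(n\tau)^2=cv/(n\tau).$$
Next,
$$\Big|\frac{(1-\tau)^{t-1}}{f_i^t}-\frac1{f_i}\Big|\le Kt\tau+Kt\tau\frac{|f_i-1|}{f_i}\le2K^2t\tau,$$
so $\beta_t\le K^2t\tau r$. Lastly, $\gamma_t\le Kn^{-1}\sum_i\epsilon_i1\{i\in S_1\cup\cdots\cup S_t\}$, so $E\gamma_t^2\le K^2\{(t\tau r)^2+1/n\}$. As $t\tau r\le2/\sqrt{nK}$, the sum $\xi_t=\alpha_t+\beta_t+\gamma_t$ satisfies
$$E\xi_t^2\le c\zeta,\qquad\zeta=v/(n\tau)+K^3/n.\tag{14}$$

*Accuracy along the path.* For $t\le s\le2T$, let $w^{t,s}$ be the iterate at level $t$ when Step 3 starts from zero at level $s$. Put
$$e_{t,s}=\sup_C|\langle w^{t,s}-\theta^t,\psi_C^t\rangle|.$$
In this run, for $t\ge1$, the choice of $C_t$ gives $e_{t,s}\le2|\rho_t|+\xi_t$. Also $|V_C^t-\langle\theta^0,\psi_C^t\rangle|\le\xi_t$ and $\|\psi_C^t\|\le1/2$, so
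$$\|w^{t-1,s}-\theta^0\|^2-\|w^{t,s}-\theta^0\|^2\le-2\rho_t^2+2|\rho_t|\xi_t+\tfrac14\rho_t^2\le-\tfrac34\rho_t^2+\xi_t^2.$$
This holds for every realization of the chain. Summing over $t$, and using (13) and (14),
$$\sum_{t=1}^sEe_{t,s}^2\le c(Kr^2+T\zeta).\tag{15}$$

*Accuracy at the actual data.* Let $1\le t\le T$ and $0\le s<T$. The variable $e_{t,t+s}$ is the same function of the chain started at $Z^{(t)}$ as $e_{0,s}$ is of the chain started at $Z^{(0)}$, and the transitions do not depend on time. The likelihood ratio of the two starting laws has second moment
$$\prod_i\int\frac{f_i^2}{f_i^t}\,dQ_i=\prod_i\Big\{1+\int\frac{(f_i-f_i^t)^2}{f_i^t}\,dQ_i\Big\}\le\exp(nKt^2\tau^2r^2)\le3.$$
The Cauchy–Schwarz inequality gives $(Ee_{0,s})^2\le3Ee_{t,t+s}^2$. Averaging over $s$ and $t$, and applying (15),
$$(Ee_{0,D})^2\le\frac3{T^2}\sum_{s=1}^{2T}\sum_{t=1}^sEe_{t,s}^2\le c\Big(\frac{Kr^2}T+\frac{vTr\sqrt K}{\sqrt n}+\frac{K^3}n\Big)\le cK^3r^2\Big(\frac v{r\sqrt n}\Big)^{1/2}.$$
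The last step uses the choice of $T$ and $1\le v<r\sqrt n$. By (2), (3) and (13), $\mathrm{Err}(\widehat{GE})\le Ee_{0,D}+2\epsilon^2$, which proves (6).

**Proof of Theorem 3.** In each part we place a prior on $P$ and compare with a candidate $C^*$ drawn together with $P$.

(i) Take $M$ disjoint blocks of size $\lfloor n/M\rfloor$. Let rule $C$ predict $Y_i$ at inputs in block $C$, and $1-Y_i$ at the other inputs. Choose $C^*$ uniformly, and put $\delta=\epsilon_0\sqrt M$. In block $C^*$ let $p_i=1/2\pm\delta$ with independent fair signs, and elsewhere let $p_i=1/2$. Then $\epsilon^2=\delta^2\lfloor n/M\rfloor/n$ lies between $(1-M/n)\epsilon_0^2$ and $\epsilon_0^2$.

The labels are independent fair bits whatever $C^*$ is, so they are independent of $C^*$. Given the labels and $C^*$, a fresh label in block $C^*$ agrees with $Y_i$ with probability $1/2+2\delta^2$. The conditional mean of $GE(\hat\phi_C)$ is therefore $1/2-2\epsilon^2$ if $C=C^*$, and $1/2+2\epsilon^2$ otherwise. Any selector finds $C^*$ with probability $1/M$, which gives the bound on Reg. The $M$ vectors of conditional means are pairwise $4\epsilon^2$ apart in the maximum norm. Jensen's inequality and the triangle inequality give the bound on Err.

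(ii) We use the random coding argument of Shannon (1957). Code the labels as $\pm1$. For $\sigma\in\{-1,1\}^n$, let $Y_i=\sigma_i$ with probability $1/2+\epsilon_0$. The classifier $\sigma'$ then has error $1/2-\epsilon_0\varrho(\sigma')$, where $\varrho(\sigma')=n^{-1}\sum_i\sigma_i\sigma_i'$.

The likelihood ratio against $Q$ is $\lambda_\sigma=\prod_i(1+2\epsilon_0\sigma_iY_i)$. Under $\sigma$, its logarithm has mean $a\in[0,4n\epsilon_0^2]$ and standard deviation at most $3\epsilon_0\sqrt n$. With $s=30\epsilon_0\sqrt n\ge30$, it lies in $[a-s,a+s]$ with probability at least $0.99$.

Draw $M=\lceil e^{4s}\rceil$ groups of $B=\lceil e^{a-2s}\rceil$ independent uniform sign vectors. Rule $C$ returns a vector of largest likelihood in group $C$. Choose the true $\sigma$ uniformly among the $MB$ positions, and let $C^*$ be its group. Given the labels, the likelihood ratio of each other vector has mean one. Hence rule $C^*$ misses $\sigma$ with probability at most $0.01+(B-1)e^{s-a}\le0.02$, and $E\varrho(\hat\phi_{C^*})\ge0.96$.

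On the other hand, a change of measure to $Q$ shows that any procedure, even one knowing all the vectors, identifies the true position with probability at most $0.01+e^{a+s}/(MB)\le0.02$. Since $\log(MB)\le a+4s+2\le126n\epsilon_0^2$, the sub-Gaussian maximal inequality for the other vectors gives
$$E\varrho(\hat\phi_{\hat C})\le0.02+\{2\log(MB)/n\}^{1/2}\le0.02+16\epsilon_0\le0.42.$$
The average regret thus exceeds $\epsilon_0/2$. Applying this to the Bayes selector for each realization of the groups shows that some realization has this regret for all selectors. Finally, $\log_2M\le(4s+1)/\log2\le175\epsilon_0\sqrt n$.

(iii) Put $\gamma=h_0^2/2$, $\pi=(1-\gamma)^n$ and $A=\lceil1/(2\pi)\rceil$. An input consists of two groups of $A$ bits, with the finitely many bit patterns identified with points of $\mathbb R^d$. Under $Q$ the bits are independent Bernoulli$(\gamma)$, and $Y$ is an independent Bernoulli$(1/4)$ variable. Choose one of the $2A$ bits uniformly, let $C^*$ be its group, and let $P$ be $Q$ conditioned on that bit being zero. Then $P\le2Q$, the class probabilities are unchanged, and $h^2=2-2\sqrt{1-\gamma}\le h_0^2$.

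If exactly one bit in group $C$ vanishes on all training inputs, rule $C$ uses that bit as its prediction. Otherwise it predicts $0$. Then $GE(\hat\phi_{C^*})=1/4$ always, and no classifier has smaller error. Each group has exactly one vanishing bit with probability $A\pi(1-\pi)^{2A-2}$. This is at least $1/8$, since $(A-1)\pi\le1/2\le A\pi$. On this event the two groups have equal posterior probability, and the wrong rule has error $1/4+\gamma/2$. The average regret is at least $(1/8)(1/2)(\gamma/2)=h_0^2/64$.
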